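# Error Analysis and Optimal Noise for Purely Private Output Perturbation in Reproducing Kernel Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when a function in a reproducing kernel Hilbert space can be made $\epsilon$-differentially private by adding noise, and how small the error can be. For every kernel and every error norm, one isoperimetric constant $h$ answers both questions. A noise exists if and only if $h<\infty$. At sensitivity $\Delta$, the least error of any mechanism, additive or not, is $h\Delta/\epsilon$ up to universal constants, and the leading constant is asymptotically $1$. In $L^2$ the criterion is $\operatorname{Tr}L_K^{1/2}<\infty$, and for Sobolev kernels of order $s$ in dimension $d$ it is $s>d$. The same estimates prove Naor's isomorphic reverse isoperimetry conjecture.

**Keywords**

Differential Privacy, Output Perturbation, Cheeger Constant, Covering Number, Reverse Isoperimetry

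## 1. Introduction

Adding noise in proportion to sensitivity is the original way to obtain differential privacy [1]. The exponential mechanism [2] is a more flexible tool, and [3] applies output perturbation to regularized learning. For linear queries with Euclidean error, [4] [5] find the optimal noise up to factors that grow with the dimension, so these results do not pass to function spaces. There, Gaussian processes give approximate privacy [6], as do the random projection methods of [7]. Pure privacy is harder. No elliptical noise achieves it in infinite dimensions [8], while independent Laplace coordinates do under a weighted $\ell^1$ sensitivity bound [9].

Our starting point is the work of Nie and Wang [10]. They aim at purely private kernel regression with noise of order $\Delta/\epsilon$ and no capacity condition on the kernel. Their noise is one real number added to all values of the estimator. This protects a single evaluation but not the function, since every difference $f(x)-f(x')$ is published exactly. The question behind their algorithm therefore remains: for which kernels does a valid noise exist, and what is the best one?

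We use the following model. Let $K$ be a Mercer kernel on a compact metric space $X$, with reproducing kernel Hilbert space (RKHS) $\mathcal H_K$ and balls $B_R=\{f:\|f\|_K\le R\}$. Errors are measured in a separable Banach space $(E,\|\cdot\|)$, such as $C(X)$ or $L^2_\nu$. We are given a nonzero bounded linear map $\mathcal H_K\to E$. We write $f$ also for the image of $f$, and put
$$\kappa=\sup\{\|f\|:f\in B_1\}.$$
Throughout, $0<\epsilon\le1$, $\Delta>0$ and $a=\epsilon/\Delta$.

**Definition 1** *Let $0<R\le\infty$. A private release on $B_R$ is a family $(Q_f)_{f\in B_R}$ of Borel probability measures on $E$ such that*
$$Q_f\le \mathrm e^{\epsilon}Q_g\quad\text{whenever }\|f-g\|_K\le\Delta .$$
*Its error is $\sup_f\int\|o-f\|\,\mathrm dQ_f(o)$, and $\mathcal R(R)$ is the infimum of the errors of such releases. A random element $b$ of $E$ is a private noise if the laws of $f+b$ form a private release on $\mathcal H_K$.*

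Applying a private release to any $B_R$-valued algorithm of RKHS sensitivity $\Delta$ gives an $\epsilon$-differentially private algorithm. By translation, an additive noise that works on $B_\Delta$ works on all of $\mathcal H_K$.

Section 2 gives the lower bound and Section 3 constructs the noise. The main result is Theorem 2 in Section 4. The rest of that section evaluates it and derives the conjecture of Naor [11].

## 2. Isoperimetric Inequality

In this section we show that a private release forces the unit ball of $E$ to contain sets of small surface area. Each nonzero finite dimensional subspace $V\subset\mathcal H_K$ is a Euclidean space. Gradients, their lengths $|\cdot|$, volume $\operatorname{vol}$ and surface area $\operatorname{Per}$ refer to this structure.

**Definition 2** *A function $u\ge0$ on $V$ is admissible if it is Lipschitz, not identically zero, and its support is compact and lies in some closed ball of $E$ of radius $1$. Set*
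$$h(V)=\inf_{u\text{ admissible}}\frac{\int_V|\nabla u|}{\int_Vu},\qquad h=\sup_Vh(V)\in(0,\infty].$$

We use the theorem of Alter and Caselles [12]: *among the subsets of positive volume of a convex body in $\mathbb R^n$, the ratio $\operatorname{Per}/\operatorname{vol}$ has a unique minimizer up to null sets, and it is convex.* This minimizer is called the Cheeger set.

**Lemma 1** (a) *Let $W\subset V$, with orthogonal projection $P_W$. Every admissible $u$ on $V$ satisfies $h(W)\int u\le\int|P_W\nabla u|$. Hence $h(W)\le h(V)$.*

(b) *For $f\in V$ we have $\|f\|\le h(V)\|f\|_K$. Hence $\kappa\le h$.*

(c) *If $h'>h(V)$, there is a convex body $A\subset V$, lying in a ball of $E$ of radius $1$, with $\operatorname{Per}(A)\le h'\operatorname{vol}(A)$.*

*Proof.* For $g\in V\ominus W$, the function $u(g+\cdot)$ on $W$ is admissible or zero. Integrating over $g$ gives (a).

If $\|f\|_K=1$, a unit ball of $E$ meets the line $\mathbb Rf$ in an interval of length at most $2/\|f\|$. An admissible $u$ on this line therefore has $\int|u'|\ge2\max u\ge\|f\|\int u$. With (a), this gives (b).

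For (c), take an admissible $u$ with ratio below $h'$, and let $A$ be the Cheeger set of the convex hull of its support. By the coarea formula,
$$\int|\nabla u|=\int_0^\infty\operatorname{Per}\{u>t\}\,\mathrm dt\ge\frac{\operatorname{Per}(A)}{\operatorname{vol}(A)}\int u .\qquad\square$$

**Theorem 1** *Let $(Q_f)$ be a private release on $B_R$, $R<\infty$. Suppose that $r,\theta>0$ satisfy*
$$\int(r-\|o-f\|)_+\,\mathrm dQ_f(o)\ge\theta\quad\text{for all }f\in B_R .$$
*Then every subspace $V$ of dimension $n$ satisfies*
$$h(V)\le r\left(a+\frac{\mathrm e^\epsilon}{\theta}\Big(\kappa+\frac{(n+1)r}{R}\Big)\right).\tag{1}$$

*Proof.* Subdividing the segment from $f$ to $g$ gives $Q_g\le\mathrm e^{\epsilon+a\|f-g\|_K}Q_f$. Let $D$ be a countable dense subset of $V\cap B_R$ containing $0$, and put $q_g=\mathrm dQ_g/\mathrm dQ_0$ for $g\in D$, with $q_0=1$. After removing one $Q_0$-null set, the same inequalities hold pointwise for these densities. For $f\in V$ define
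$$p_f(o)=\sup_{g\in D}q_g(o)\,\mathrm e^{-a\|f-g\|_K}.$$
Then $f\mapsto\log p_f(o)$ is finite and $a$-Lipschitz, and $q_f\le p_f\le\mathrm e^\epsilon q_f$ for $f\in D$. Hence
$$\int p_f\,\mathrm dQ_0\le\mathrm e^\epsilon,\qquad\int p_f(o)(r-\|o-f\|)_+\,\mathrm dQ_0(o)\ge\theta\tag{2}$$
for $f\in D$. By dominated convergence, (2) holds on all of $V\cap B_R$.

Let $w$ be the probability density on $V$ proportional to $(R-\|f\|_K)_+$. It satisfies $\int|\nabla w|=(n+1)/R$. For fixed $o$, set
$$u_o(f)=p_f(o)\,(r-\|o-f\|)_+\,w(f).$$
The function $u_o(r\,\cdot)$ is admissible or zero, so
$$\frac{h(V)}r\int_Vu_o\le\int_V|\nabla u_o|\le a\int_Vu_o+\int_Vp_f(o)\big(\kappa w+r|\nabla w|\big)\,\mathrm df .$$
Integrate against $Q_0$ and write $I=\iint u_o\,\mathrm df\,\mathrm dQ_0$. By (2), $\theta\le I<\infty$ and
$$\frac{h(V)}rI\le aI+\mathrm e^\epsilon\Big(\kappa+\frac{(n+1)r}R\Big).$$
Dividing by $I$ proves (1). $\square$

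**Corollary 1** *If $\dim V+1\le aR<\infty$, then*
$$h(V)\le41\,a\,\mathcal R(R).\tag{3}$$
*Moreover, with $\overline{\mathcal R}=\sup_{R<\infty}\mathcal R(R)\le\mathcal R(\infty)$,*
$$\sqrt h\le\sqrt{a\overline{\mathcal R}}+\sqrt{\mathrm e^\epsilon\kappa}.\tag{4}$$

*Proof.* Take a release on $B_R$ with finite error $\varrho$. Put $x=\epsilon\lceil1/\epsilon\rceil\in[1,2]$. If $\|f\|_K=x/a$, then $f\in B_R$ and $Q_0\le\mathrm e^xQ_f$. Thus
$$\|f\|\le\int(\|o\|+\|o-f\|)\,\mathrm dQ_0\le(1+\mathrm e^x)\varrho .$$
This gives $\kappa\le5a\varrho$. Now (1) with $r=2\varrho$ and $\theta=\varrho$ gives $h(V)\le(2+14\mathrm e)a\varrho$, which proves (3).

For (4), let $\varrho>\overline{\mathcal R}$ and $s>0$. Apply (1) with $r=\varrho+s$ and $\theta=s$, and let $R\to\infty$ with $V$ fixed. We get $h(V)\le(\varrho+s)(a+\mathrm e^\epsilon\kappa/s)$. The minimum over $s$ is $(\sqrt{a\varrho}+\sqrt{\mathrm e^\epsilon\kappa})^2$. $\square$

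**Remark 1** *The lower bounds of* [4] [5] *count disjoint balls at one scale, whereas* (1) *adds up the contributions of all scales. The weight $w$ plays the role of the prior in the van Trees inequality* [13]. *Cheeger sets are used in* [11] *for a related purpose, the construction of random partitions.*

## 3. Differentially Private Learning Algorithm

In this section we build a matching noise and apply it to least squares regularization. In finite dimensions, its density is constant on a Cheeger set and decays exponentially away from it.

**Lemma 2** *Let $a'>0$ and $h'>h(V)$. Let $\kappa'>0$ satisfy $\|f\|\le\kappa'\|f\|_K$ on $V$. There are a point $o\in E$ and a random vector $\xi\in V$ with $a'$-Lipschitz log-density such that*
$$\mathbb E\|\xi-o\|\le\frac{(\sqrt{h'}+\sqrt{\kappa'})^2}{a'} .$$
*In particular, the bound $4h'/a'$ can be attained.*

*Proof.* Put $r=\sqrt{h'}(\sqrt{h'}+\sqrt{\kappa'})/a'$. By Lemma 1(c) and scaling, there are $o\in E$ and a convex body $A\subset V$ such that $\|f-o\|\le r$ on $A$ and $\operatorname{Per}(A)\le(h'/r)\operatorname{vol}(A)$. Let $\xi$ have density proportional to
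$$\exp\{-a'\operatorname{dist}(f,A)\},$$
where the distance is taken in $\|\cdot\|_K$.

Let $v(t)=\operatorname{vol}\{f\in V:\operatorname{dist}(f,A)\le t\}$. By the Brunn–Minkowski inequality, $\log v$ is concave. Its right derivative at $0$ is $\operatorname{Per}(A)/\operatorname{vol}(A)$. Therefore $v(t+s)\le\mathrm e^{sh'/r}v(t)$ for all $s,t\ge0$. Writing $\mathrm e^{-a'd}=\int_d^\infty a'\mathrm e^{-a't}\mathrm dt$, we obtain
$$\Pr\{\operatorname{dist}(\xi,A)>s\}\le\frac{\int_s^\infty\mathrm e^{-a't}v(t)\,\mathrm dt}{\int_0^\infty\mathrm e^{-a't}v(t)\,\mathrm dt}\le\mathrm e^{-(a'-h'/r)s}.$$
Since $\|\xi-o\|\le r+\kappa'\operatorname{dist}(\xi,A)$,
$$\mathbb E\|\xi-o\|\le r+\frac{\kappa'}{a'-h'/r}=\frac{(\sqrt{h'}+\sqrt{\kappa'})^2}{a'}.$$
By Lemma 1(b), we may always take $\kappa'=h'$. $\square$

Uniformly bounded noises need not converge in $E$. The next lemma removes this difficulty when $\mathcal H_K$ is infinite dimensional. Fix an orthonormal basis $(\varphi_i)$ of $\mathcal H_K$ and let $W_{N,N'}=\operatorname{span}\{\varphi_i:N<i\le N'\}$.

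**Lemma 3** *If $h<\infty$, then $\sup_{N'>N}h(W_{N,N'})\to0$ as $N\to\infty$.*

*Proof.* Choose an admissible $u_n$ on $W_{0,n}$ with $\int u_n=1$ and $\int|\nabla u_n|\le2h$. With the convention $0/0=0$, put
$$w_{n,i}=\int\frac{(\partial_iu_n)^2}{|\nabla u_n|},\qquad\text{so that}\quad\sum_{i\le n}w_{n,i}\le2h .$$
Along a subsequence, $w_{n,i}\to w_i$ for every $i$, and $\sum_iw_i\le2h$. For $n\ge N'$, Lemma 1(a) and the Cauchy–Schwarz inequality give
$$h(W_{N,N'})^2\le\Big(\int|P_{W_{N,N'}}\nabla u_n|\Big)^2\le2h\sum_{N<i\le N'}w_{n,i}.$$
In the limit, $h(W_{N,N'})^2\le2h\sum_{i>N}w_i$, which tends to $0$. $\square$

**Proposition 1** *Assume $h<\infty$. For every $a'>0$ and $H>(\sqrt h+\sqrt\kappa)^2$, in particular for $H=5h$, there is a random element $b$ of $E$ with $\mathbb E\|b\|\le H/a'$ and*
$$\Pr\{f+b\in\mathcal O\}\le\mathrm e^{a'\|f-g\|_K}\Pr\{g+b\in\mathcal O\}\tag{5}$$
*for all $f,g\in\mathcal H_K$ and all Borel sets $\mathcal O\subset E$.*

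*Proof.* In finite dimensions this is Lemma 2. Otherwise fix $0<\eta<1$. By Lemma 3, we can split the basis into consecutive finite blocks, with spans $W_0,W_1,\dots$, such that $h(W_k)<\eta^24^{-k}$ for $k\ge1$.

Apply Lemma 2 independently on the blocks, with Lipschitz constants $a_0=(1-\eta)a'$ and $a_k=\eta2^{-k}a'$. This gives $\xi_k$ and $o_k$ with
$$\sum_{k\ge0}\mathbb E\|\xi_k-o_k\|\le\frac{(\sqrt{h+\eta}+\sqrt\kappa)^2}{(1-\eta)a'}+\frac{4\eta}{a'} .$$
For small $\eta$ this is at most $H/a'$. So $b=\sum_k(\xi_k-o_k)$ converges in $E$ almost surely and has the required size.

The element $f+b$ is a fixed measurable function of the sequence $(P_{W_k}f+\xi_k)_k$. Replacing $f$ by $g$ changes the density of any finite part of this sequence by a factor of at most
$$\exp\Big\{\sum_ka_k\|P_{W_k}(f-g)\|_K\Big\}\le\mathrm e^{a'\|f-g\|_K}.$$
The monotone class theorem extends this bound from cylinder sets to all measurable sets, which gives (5). $\square$

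Now take $E=C(X)$, so that $\kappa=\sup_x\sqrt{K(x,x)}$. For a sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ with $|y_i|\le M$, let
$$f_{\mathbf z,\lambda}=\arg\min_{f\in\mathcal H_K}\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda\|f\|_K^2 .$$
This function lies in $B_R$ with $R=M/\sqrt\lambda$. Changing one sample point moves it by at most $\Delta=2\kappa(\kappa R+M)/(\lambda m)$ in $\|\cdot\|_K$ (see the proof of Lemma 2 in [10]). If $h<\infty$, Proposition 1 with $a'=a$ shows that the whole function $f_{\mathbf z,\lambda}+b$ is $\epsilon$-differentially private, with
$$\mathbb E\|b\|_\infty\le\frac{10\,h\kappa(\kappa R+M)}{\lambda m\epsilon}.$$
This is the order of noise sought in [10], and it requires no knowledge of the input distribution.

## 4. Error Analysis for Private Output Perturbation

In this section we combine the two bounds. We then estimate $h$ by eigenvalues and by covering numbers.

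### 4.1. Optimal Error in an Arbitrary Norm

**Theorem 2** *A private noise exists in $E$ if and only if $h<\infty$. If $h=\infty$, then $a\mathcal R(R)\to\infty$ as $aR\to\infty$. If $h<\infty$, then*
$$\max\Big\{\frac h{41},\ \big(\sqrt h-\sqrt{\mathrm e^\epsilon\kappa}\big)_+^2\Big\}\le\frac\epsilon\Delta\,\mathcal R(\infty)\le\big(\sqrt h+\sqrt\kappa\big)^2\le4h ,$$
*and the upper bound also holds for the infimum over additive noises alone. In particular, uniformly over kernels, norms and $\epsilon\le1$,*
$$\mathcal R(\infty)=\Big(1+O\big(\sqrt{\kappa/h}\big)\Big)\frac{h\Delta}{\epsilon}.$$

*Proof.* Proposition 1 gives existence and the upper bounds. Corollary 1 gives the lower bounds and the statement for $h=\infty$.

Conversely, let $b$ be a private noise, with no moment assumption. Choose $r$ so that $\theta=\mathbb E(r-\|b\|)_+>0$. Letting $R\to\infty$ in (1) gives $h(V)\le r(a+\mathrm e^\epsilon\kappa/\theta)$ for every $V$. Hence $h<\infty$. $\square$

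### 4.2. Error Bounds in $L^2$

Let $E=L^2_\nu$ for a Borel probability measure $\nu$ on $X$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the operator $L_Kf=\int K(\cdot,x)f(x)\,\mathrm d\nu(x)$. Then $\kappa=\sqrt{\mu_1}$. Write
$$\tau_n=\sum_{i\le n}\sqrt{\mu_i},\qquad\tau=\lim_n\tau_n=\operatorname{Tr}L_K^{1/2}.$$

**Theorem 3** *We have $\tau\le h\le(\sqrt\tau+\sqrt{2\kappa})^2$. Thus a private noise exists in $L^2_\nu$ if and only if $L_K^{1/2}$ is of trace class. Moreover, for every kernel, if $2\le aR<\infty$ and $N=\lfloor aR\rfloor-1$, then*
$$\frac{\tau_N}{41}\le\frac\epsilon\Delta\,\mathcal R(R)\le27\,\tau_N .$$

*Proof.* Let $\phi_i$ be $L^2_\nu$-orthonormal eigenfunctions, so that the functions $\sqrt{\mu_i}\phi_i$ with $\mu_i>0$ are orthonormal in $\mathcal H_K$. Let $V_n$ be the span of those with $i\le n$.

Let $u$ be admissible on $V_n$, supported in the unit ball around $o$. The vector field $v(f)=(\langle f-o,\phi_i\rangle_\nu)_i$ has divergence $\tau_n$. By Bessel's inequality, $|v|\le1$ on the support of $u$. So
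$$\tau_n\int u=-\int\langle\nabla u,v\rangle\le\int|\nabla u| ,$$
and $h(V_n)\ge\tau_n$.

Next let $V$ be any subspace of dimension $n$. In suitable orthonormal coordinates, $\|f\|^2=\sum\sigma_i^2x_i^2$, and $\sigma_i\le\sqrt{\mu_i}$ by the min-max principle. Fix $\delta>0$ and $0<\beta<1$, and put
$$s_i=\sigma_i+\delta,\qquad\tau'=\sum s_i,\qquad G(x)=\Big(\sum s_i^2x_i^2\Big)^{1/2}.$$
Let $p$ be the centered Gaussian density with independent coordinates of variances $\beta/(\tau's_i)$. Then $\int G^2p=\beta$ and $|\nabla\log p|=\tau'G/\beta$. The admissible function $u=p\,(1-G)_+$ therefore satisfies
$$\int u\ge1-\sqrt\beta\ge\frac{1-\beta}2,\qquad\int|\nabla u|\le\frac{\tau'}\beta\int u+\kappa+\delta .$$
Letting $\delta\to0$ and optimizing over $\beta$ gives
$$h(V)\le\min_\beta\Big(\frac{\tau_n}\beta+\frac{2\kappa}{1-\beta}\Big)=(\sqrt{\tau_n}+\sqrt{2\kappa})^2<6\tau_n .$$
This proves the bounds on $h$.

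The lower bound on $\mathcal R(R)$ is (3) for $V_N$. For the upper bound, release $P_{V_N}f$ plus the noise of Lemma 2. The error is at most $24\tau_N/a+R\sqrt{\mu_{N+1}}$. Finally, $R\le3N/a$ and $N\sqrt{\mu_{N+1}}\le\tau_N$. $\square$

**Remark 2** *The sufficiency of $\tau<\infty$ also follows from the Laplace process of* [9] *and the Cauchy–Schwarz inequality, with root mean square error $\sqrt2\,\tau/a$. The new points in $L^2$ are necessity for every noise, the matching lower bounds for every release, and the leading constant $1$.*

### 4.3. Error Estimates by Covering Numbers

We return to a general $E$. Let $\mathcal N(t)$ be the least number of closed balls of $E$, of radius $t$ and with centers in $\mathcal H_K$, that cover $B_1$.

**Theorem 4** *We have $\sup_{t>0}t\log\mathcal N(t)\le21h$. Conversely, if positive numbers $e_j$ satisfy $\log\mathcal N(e_j)\le2^j$ for $j\ge0$, then*
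$$h\le(4S+7\sqrt\kappa)^2,\qquad\text{where }S=\sum_{j\ge0}\sqrt{2^je_j}.$$

*Proof.* For the first claim, we may assume $h<\infty$ and $t<\kappa$. Take $b$ from Proposition 1 with $a'=20h/t$ and $H=5h$. Then $\Pr\{\|b\|\le t/2\}\ge1/2$. By (5),
$$\Pr\{\|b-f\|\le t/2\}\ge\mathrm e^{-a'}/2\quad\text{for every }f\in B_1 .$$
A subset of $B_1$ with mutual distances greater than $t$ therefore has at most $2\mathrm e^{a'}$ points. A maximal such subset is a $t$-net, so $t\log\mathcal N(t)\le20h+\kappa\log2\le21h$.

For the converse, assume $S<\infty$. We construct a release with $\epsilon=\Delta=1$ and apply (4). Put
$$\epsilon_0=\frac14,\qquad\epsilon_{j+1}=2^{-j-3}+\frac{\sqrt{2^je_j}}{2S},\qquad r_j=\frac{2^{j+2}}{\epsilon_j}.$$
Then $\sum_j\epsilon_j=1$ and $\epsilon_j\ge2^{-j-2}$. Fix $J$, and define $t_{J+1}=0$ and $t_j=t_{j+1}+r_{j+1}e_j$. Thus
$$t_0=\sum_{j\le J}\frac{2^{j+3}e_j}{\epsilon_{j+1}}\le16S^2 .$$
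Choose $\mathcal C_j\subset\mathcal H_K$, with at most $\mathrm e^{2^j}$ elements, such that every point of $B_{r_{j+1}}$ is within $r_{j+1}e_j$ of $\mathcal C_j$ in $E$. Define
$$d_t(f)=\inf\{\|g\|_K:g\in\mathcal H_K,\ \|f-g\|\le t\}.$$
This function is $1$-Lipschitz for $\|\cdot\|_K$, and $\|f\|\le t+\kappa d_t(f)$.

*The release.* Given $f\in B_{r_{J+1}}$, start from $c_{J+1}=0$. For $j=J,\dots,0$, draw $v\in\mathcal C_j$ with probability proportional to
$$\exp\Big\{-\frac{\epsilon_j}2\,d_{t_j}(f-c_{j+1}-v)\Big\},$$
and set $c_j=c_{j+1}+v$. Output $c_0$. If $f$ moves by at most $1$, each conditional probability at step $j$ changes by a factor of at most $\mathrm e^{\epsilon_j}$. So the release is private.

*Its error.* Let $D_j=d_{t_j}(f-c_j)$. Take any $g$ with $\|f-c_{j+1}-g\|\le t_{j+1}$, and split it as $g=g'+g''$ with
$$\|g'\|_K\le r_{j+1},\qquad\|g''\|_K=(\|g\|_K-r_{j+1})_+ .$$
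Some $v\in\mathcal C_j$ has $\|g'-v\|\le r_{j+1}e_j$, and then $\|f-c_{j+1}-v-g''\|\le t_j$. Hence
$$\min_{v\in\mathcal C_j}d_{t_j}(f-c_{j+1}-v)\le(D_{j+1}-r_{j+1})_+ .$$
Let $Z_j$ be the amount by which $D_j$ exceeds this minimum. Then
$$(D_j-r_j)_+\le(D_{j+1}-r_{j+1})_++(Z_j-r_j)_+ .\tag{6}$$
Comparing each candidate with the best one gives, for $s\ge0$,
$$\Pr\{Z_j>r_j+s\}\le\mathrm e^{2^j}\mathrm e^{-\epsilon_j(r_j+s)/2}=\mathrm e^{-2^j}\mathrm e^{-\epsilon_js/2}.$$
So $\mathbb E(Z_j-r_j)_+\le2^{j+3}\mathrm e^{-2^j}$. Since $D_{J+1}\le r_{J+1}$ and $r_0=16$, summing (6) gives
$$\mathbb ED_0\le16+\sum_{j\ge0}2^{j+3}\mathrm e^{-2^j}\le22 .$$
Therefore $\mathbb E\|f-c_0\|\le16S^2+22\kappa$. This bound does not depend on $J$, and $r_{J+1}\to\infty$. By (4),
$$\sqrt h\le\sqrt{16S^2+22\kappa}+\sqrt{\mathrm e\kappa}\le4S+7\sqrt\kappa .\qquad\square$$

**Remark 3** *Each step above is an exponential mechanism* [2] *with a distance score, as in the inverse sensitivity method* [14]. *Chaining is applied to query release in* [15], *and repeated private corrections remove a logarithm from $\ell^\infty$ errors in* [16]. *Here the residual is measured modulo a ball of $E$, which lets the corrections work in any norm.*

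**Corollary 2** *If $\log\mathcal N(t)\le ct^{-p}$ for all $t>0$ and some $0<p<1$, a private noise exists. If $\limsup_{t\to0}t\log\mathcal N(t)=\infty$, none exists.*

*Let $X=[0,1]^d$ with Lebesgue measure, and let $\mathcal H_K$ be the Sobolev space $H^s$, $s>d/2$, with an equivalent norm. In $C(X)$, and in $L^q$ for $2\le q<\infty$, a private noise exists if and only if $s>d$.*

*Proof.* The first two claims follow from Theorems 2 and 4, with $e_j=(c2^{-j})^{1/p}$. For $H^s$ we use the classical estimates $\log\mathcal N(t)\le ct^{-d/s}$ in $C(X)$ and $\sqrt{\mu_i}\asymp i^{-s/d}$ [17]. If $s>d$, there is a noise in $C(X)$, and hence in every $L^q$. If $s\le d$, then $\tau=\infty$. Theorem 3 then excludes a noise in $L^2$, and hence in the smaller spaces. $\square$

For example, the Matérn kernel of smoothness $\nu_0$ admits a private noise exactly when $\nu_0>d/2$. The kernel $\mathrm e^{-|x-y|}$ admits none in any dimension.

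### 4.4. Selection of the Kernel and Reverse Isoperimetry

Suppose now that an $n$-dimensional space with an error norm is given, and that we may choose the kernel, that is, the inner product. Normalize the two unit balls to have equal volume. The classical isoperimetric inequality then gives $h\ge n$. We show that some kernel always attains this order.

Let $B$ be the Euclidean unit ball, and let $N(A,A')$ be the least number of translates of $A'$ that cover $A$. We use Pisier's theorem [18] with exponent $3/2$: *there is a universal $c_0$ such that every origin-symmetric convex body in $\mathbb R^n$ has an invertible linear image $\Omega'$ with*
$$\max\{N(B,t\Omega'),\,N(\Omega',tB)\}\le\exp(c_0nt^{-3/2})\quad\text{for all }t\ge1 .\tag{7}$$

**Theorem 5** *There is a universal constant $C$ such that every origin-symmetric convex body in $\mathbb R^n$ has a linear image $\Omega$ with $\operatorname{vol}(\Omega)=\operatorname{vol}(B)$ and the following properties.*

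(a) *For Euclidean sensitivity and the error norm with unit ball $\Omega$, we have $h\le Cn$.*

(b) *For every $0<\eta<1$ there is an origin-symmetric convex body $L$ with*
$$(1-\eta)\Omega\subset L\subset\Omega,\qquad\frac{\operatorname{Per}(L)}{\operatorname{vol}(L)^{(n-1)/n}}\le\frac{C\sqrt n}\eta .$$

*Proof.* (a) Euclidean $\mathbb R^n$ is the RKHS of the identity kernel on $n$ points. First let $E$ have the unit ball $\Omega'$ from (7). For $t\le1$, the volumetric bound gives $N(B,t\Omega')\le\mathrm e^{c_0n}(3/t)^n$. With $c_1=c_0+4$ we thus have
$$\log\mathcal N(t)\le c_1n\min\{t^{-3/2},t^{-1/2}\}\quad\text{for all }t>0 .$$
Put $x_j=c_1n2^{-j}$. We may take $e_j=\min\{x_j^{2/3},x_j^2\}$ in Theorem 4. Then
$$S=\sqrt{c_1n}\,\sum_j\min\{x_j^{-1/6},x_j^{1/2}\}=O(\sqrt n),$$
because the sum splits into two geometric series.

At $t=(2c_1n)^{2/3}$ we have $\log\mathcal N(t)\le1/2$, so one translate of $t\Omega'$ covers $B$. By symmetry $B\subset t\Omega'$, and so $\kappa=O(n)$. Theorem 4 gives $h=O(n)$.

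Finally let $\Omega=s\Omega'$ have the volume of $B$. By (7) at $t=1$, we have $s\ge\mathrm e^{-c_0}$. This rescaling divides $h$ by $s$, which proves (a).

(b) Let $\|\cdot\|$ be the norm with unit ball $\Omega$, and let $A$ be the Cheeger set of $\Omega$. By uniqueness, $A=-A$. By the coarea argument of Lemma 1, $\operatorname{Per}(A)\le h\operatorname{vol}(A)$. Put $\alpha=\eta n/24$ and
$$F(x)=\frac1{\operatorname{vol}(A)}\int_A\mathrm e^{-\|x-\alpha y\|}\,\mathrm dy .$$
This is the convolution of $\mathrm e^{-\|\cdot\|}$ with the uniform density on $\alpha A$, whose total variation is at most $h/\alpha$. Hence $F\le1$ is even, Lipschitz and log-concave, and
$$\int F=n!\operatorname{vol}(\Omega),\qquad\int|\nabla F|\le\frac h\alpha\int F,\qquad\big|\log F(x)+\|x\|\big|\le\alpha .$$
The sets $L_t=\{F\ge\mathrm e^{-t}\}$ are symmetric and convex. For $t>\alpha$ they satisfy
$$(t-\alpha)\Omega\subset L_t\subset(t+\alpha)\Omega .\tag{8}$$

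Let $T$ be a random variable on $(0,\infty)$ with density $\mathrm e^{-t}\operatorname{vol}(L_t)/\int F$. By the coarea formula,
$$\mathbb E\,\frac{\operatorname{Per}(L_T)}{\operatorname{vol}(L_T)}\le\frac h\alpha .\tag{9}$$
By (8) and $n!\ge(n/\mathrm e)^n$,
$$\Pr\{T\le n/12\}\le\frac{\operatorname{vol}(L_{n/12})}{\int F}\le\frac{(n/8)^n}{n!}\le\frac12 .$$
Under the density proportional to $F$, the mean of $\|x\|$ is at most $n+\alpha$. Therefore
$$\mathbb ET=\frac{\int F(1-\log F)}{\int F}\le1+n+2\alpha\le3n ,$$
and $\Pr\{T>12n\}\le1/4$.

So $T$ lies in $[n/12,12n]$ with probability at least $1/4$. By (9), some $t$ in this interval has $\operatorname{Per}(L_t)\le(4h/\alpha)\operatorname{vol}(L_t)$. Set $L=L_t/(t+\alpha)$. Since $2\alpha/t\le\eta$, (8) gives $(1-\eta)\Omega\subset L\subset\Omega$. Also
$$\frac{\operatorname{Per}(L)}{\operatorname{vol}(L)}\le\frac{4h\cdot13n}\alpha=\frac{1248\,h}\eta .$$
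Multiply by $\operatorname{vol}(L)^{1/n}\le\operatorname{vol}(B)^{1/n}\le\sqrt{2\pi\mathrm e/n}$ and use (a). $\square$

**Remark 4** *The quotient in* (b) *is invariant under scaling. So* (b) *with $\eta=1/2$ is the isomorphic reverse isoperimetry conjecture of* [11]. *That work proves it for $\ell_p^n$ balls, and proves a weaker volumetric form in general up to a logarithmic factor. The weaker form for polytopes with $O(n)$ facets is proved in* [19]. *We know of no earlier proof of the general statement.*

## 5. Conclusions

Theorem 2 identifies the optimal error of pure output perturbation for every kernel and every error norm. Unlike the approximation factors in [4] [5], its constants do not depend on the dimension, and it is exact to first order when $h/\kappa$ is large. It also replaces the negative result [8] and the positive result [9], which concern particular families of noise, by a necessary and sufficient condition for RKHS sensitivity.

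For the approach of [10], this means that a capacity condition cannot be avoided. Noise of order $\Delta/\epsilon$ exists under the usual assumption $\log\mathcal N(t)\le ct^{-p}$ when $p<1$. Conversely, the existence of any private noise forces that assumption with $p=1$.

The results have two limits. The lower bounds concern releases that rely only on the RKHS sensitivity and radius, so a learning algorithm that uses more about the sample may do better. Also, the optimal noise is defined through Cheeger sets, and we give no efficient way to sample it in general.
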